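# A Hermite criterion for the critical length of differential operators with constant coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a real monic polynomial of degree $n\ge2$. We prove that the kernel of $p(D)$ is an extended Chebyshev space on a compact interval if and only if an explicit quadratic form, a deformation of Hermite's matrix of $p$, is positive definite there. The critical length is thus the threshold of a self-adjoint problem, whether or not $p(D)$ is self-adjoint. The same form bounds the number of zeros of Wronskians of solutions on intervals of any length. When $p$ is even and has exactly one pair of nonreal roots, the criterion reduces to a scalar Rayleigh quotient, and a Bessel zero gives the largest critical length for a given degree and frequency. We also obtain sharp upper bounds for the critical length and a parametrization of these spaces by diagonal pivots. Examples are included.

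## 1 Introduction

Spaces of algebraic, trigonometric and hyperbolic functions occur in interpolation, spline theory and computer-aided geometric design. The translation invariant ones are the kernels $U$ of the operators $p(D)$, where $D=d/dt$ and $p$ is a real monic polynomial, say of degree $n\ge2$. The space $U$ is *extended Chebyshev* on an interval if each nonzero element has at most $n-1$ zeros there, counted with multiplicity. On a compact interval it then has a basis with totally positive collocation matrices [4]. The *critical length* $\ell_p$ is the supremum of the lengths of these intervals.

Delgado, Orera and Peña [8] used the pivots of Neville elimination to prove that the collocation matrices of Bessel polynomials at increasing positive nodes are strictly totally positive. They point to an earlier link between Bessel functions and total positivity: the critical length of a cycloidal space is twice a Bessel zero [5]. Another link is studied in [6, 11]. Since Bessel zeros come from eigenvalue problems, one may ask whether every critical length obeys a variational principle.

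The known characterizations use the zeros of several Wronskians [2, 4, 7], or the spectra of $n-1$ boundary value problems that are in general not self-adjoint [3]. The usual energy does not suffice even for self-adjoint operators. For $(D^2+1)^2$, the energy $\int(u''+u)^2$ is positive on every interval. However, the solution $\sin t-t\cos t$ has four zeros in $[0,4.5]$.

We answer the question for all real $p$. Put $s_\pm=s\pm\zeta/2$ and $r_\pm=r\pm\zeta/2$, and define a symmetric polynomial matrix $K$ by

$$
\frac{p(s_+)p(r_-)-p(s_-)p(r_+)}{\zeta\,(r-s)}=\sum_{i,j=0}^{n-1}K_{ij}(\zeta^2)\,r^is^j. \tag{1}
$$

The matrix $K(0)$ is the Bezoutian of $p$ and $p'$. By Hermite's theorem [12], it is positive semidefinite exactly when all roots of $p$ are real, that is, when $\ell_p=\infty$. Our main result, Theorem 7, extends this to finite lengths:

$$
\ell\le\ell_p\quad\Longleftrightarrow\quad\int_0^\ell y'^{\,T}K(D^2)\,y'\,dt\ge0\quad\text{for all }y\in C_c^\infty((0,\ell);\mathbb R^n).
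$$

We know of no earlier criterion of this kind for general $p$. Constancy of the coefficients is essential in the proof.

Several ingredients have a history. Up to a change of variables, $DK(D^2)$ is the second Adler–Gelfand–Dickey operator [1] at $p(D)$. Lemma 4 is a case of its matrix description [9], and for real roots Lemma 3 is a case of the factorization in [13]. The relation between the Toda lattice and total positivity appears in [10] and, with a variational principle for real spectra, in [15]. Lemma 10 adapts the Ahlfors-type maximum principle for Toda systems (see [14]). Theorem 12 is analogous to Rietsch's parametrization of totally positive Toeplitz matrices [16].

Section 2 collects the facts we need about Wronskians and pivots. Section 3 proves the criterion and the bound for zeros of Wronskians. Section 4 treats even polynomials with one pair of nonreal roots. Section 5 contains the sharp upper bounds and the parametrization, and Section 6 gives examples.

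## 2 Auxiliary results

Write $p(s)=\sum_{j=0}^np_js^j=\prod_{j=1}^n(s-\lambda_j)$, and order the roots so that $\omega_j=\operatorname{Im}\lambda_j$ satisfy $\omega_1\ge\dots\ge\omega_n$. Rows and columns of $n\times n$ matrices are numbered from $0$, and $[X,Y]=XY-YX$.

Let $f\in U$ satisfy $f(0)=\dots=f^{(n-2)}(0)=0$ and $f^{(n-1)}(0)=1$. Put $\tau_0=1$ and

$$
\tau_k=(-1)^{k(k-1)/2}\det\big(f^{(i+j)}\big)_{0\le i,j<k},\qquad 1\le k\le n.
$$

The following facts are classical.

**Proposition 1.**

(i) *We have $\tau_k(t)=c_kt^{k(n-k)}(1+O(t))$, with $c_k>0$ independent of $p$, and $\tau_n(t)=e^{-p_{n-1}t}$.*

(ii) *We have $\tau_k'^2-\tau_k\tau_k''=\tau_{k-1}\tau_{k+1}$ for $1\le k\le n-1$.*

(iii) *The critical length is the first positive zero of $\tau_1\cdots\tau_{n-1}$, or $\infty$ if there is none. The space $U$ is extended Chebyshev on $[0,\ell]$ if and only if $\ell<\ell_p$.*

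*Proof.* Taylor expansion gives the first part of (i), with

$$
c_k=\det\big(1/(n-k+i-j)!\big)_{0\le i,j<k}=\prod_{i<k}\frac{i!}{(n-k+i)!}.
$$

The second part is Liouville's formula, and (ii) is Sylvester's determinant identity.

The functions $f,\dots,f^{(k-1)}$ span the solutions with a zero of order at least $n-k$ at $0$. Hence, for $t>0$, we have $\tau_k(t)=0$ exactly when one of these solutions, not identically zero, has a zero of order at least $k$ at $t$. Conversely, by Pólya's theorem [7, Chapter 3], $U$ is extended Chebyshev on any interval where no $\tau_k$ vanishes. Translation invariance now gives (iii). ∎

On $(0,\ell_p)$ define

$$
d_k=\frac{\tau_{k+1}}{\tau_k},\qquad \alpha_k=\frac{d_k'}{d_k}\quad(0\le k<n),\qquad b_k=\frac{d_k}{d_{k-1}}\quad(0<k<n),
$$

and $b_0=b_n=0$. The numbers $(-1)^kd_k$ are the *diagonal pivots* of the Wronskian matrix $(f^{(i+j)})_{0\le i,j<n}$. Proposition 1 gives

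$$
(\log\tau_k)''=-b_k,\qquad 0\le k\le n. \tag{2}
$$

The *jet* of $u\in U$ is $\mathbf u=(u,u',\dots,u^{(n-1)})^T$. It satisfies $\mathbf u'=C\mathbf u$, where the companion matrix $C$ has ones on the superdiagonal and last row $(-p_0,\dots,-p_{n-1})$.

Let $S$ have entries $S_{k,k-1}=1$, and let $A$ have entries $A_{k-1,k}=b_k$, all other entries being zero. Define the tridiagonal matrix

$$
L=S+\operatorname{diag}(\alpha_0,\dots,\alpha_{n-1})-A.
$$

**Lemma 2.** *There is a smooth, invertible, lower triangular matrix $G(t)$, $0<t<\ell_p$, such that*

$$
CG=GL,\qquad G'=G(L+A). \tag{3}
$$

*In particular, $L(t)$ has characteristic polynomial $p$.*

*Proof.* Fix $t$. For $0\le k<n$ there is a unique $u_k\in f^{(k)}+\operatorname{span}(f,\dots,f^{(k-1)})$ with a zero of order at least $k$ at $t$. Cramer's rule gives $u_k^{(k)}(t)=(-1)^kd_k\ne0$. Let the columns of $G(t)$ be the jets of the $u_k$ at $t$, and put $u_{-1}=u_n=0$.

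The derivative $\partial_tu_k$ with respect to the parameter lies in $\operatorname{span}(u_0,\dots,u_{k-1})$. Differentiating the conditions $u_k^{(j)}(t)=0$ for $j<k$, we see that $Du_k+\partial_tu_k$ has a zero of order at least $k$ at $t$. Comparing derivatives of order at most $k-1$ gives $\partial_tu_k=b_ku_{k-1}$.

It follows that $Du_k+\partial_tu_k=u_{k+1}+\alpha u_k$ for some $\alpha$. Comparing derivatives of order $k$ at $t$ gives $d_k'=\alpha d_k$. Thus

$$
Du_k=u_{k+1}+\alpha_ku_k-b_ku_{k-1},
$$

and (3) follows. ∎

## 3 Hermite forms and critical lengths

Let $\mathcal H$ be the space of real vectors $y=(y_0,\dots,y_{n-1})^T$ with $y_k$ in the Sobolev space $H^{n-k}(\mathbb R)$. Let $\mathcal H_\ell$ consist of those supported in $[0,\ell]$. It is the closure of $C_c^\infty((0,\ell);\mathbb R^n)$ in $\mathcal H$. We write $\hat y(\xi)=\int e^{-\mathrm i\xi t}y(t)\,dt$.

**Definition.** The *Hermite form* of $p$ is

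$$
Q(y)=\int y'^{\,T}K(D^2)y'\,dt=\frac1{2\pi}\int\xi^2\,\hat y(\xi)^*K(-\xi^2)\,\hat y(\xi)\,d\xi.
$$

The entry $K_{ij}(\zeta^2)$ has degree at most $2n-2-i-j$ in $\zeta$. Hence the last expression defines a continuous, translation invariant form on $\mathcal H$. We denote by $\nu_p(\ell)$ the largest dimension of a subspace of $\mathcal H_\ell$ on which $Q\le0$.

**Lemma 3.** *The matrix $K(-\xi^2)$ is positive definite for real $\xi$ with $|\xi|>2\omega_1$. Moreover,*

$$
\nu_p(\ell)\le\sum_{j=1}^n\big\lfloor\ell|\omega_j|/\pi\big\rfloor.
$$

*Proof.* Put $\theta_j(s)=s+\mathrm i\xi/2-\lambda_j$, and let a star on a polynomial denote conjugation of its coefficients. For $\zeta=\mathrm i\xi$ we have $p(s_+)=\prod\theta_j(s)$ and $p(s_-)=\prod\theta_j^*(s)$. Also,

$$
\theta_j(s)\theta_j^*(r)-\theta_j^*(s)\theta_j(r)=\mathrm i(\xi-2\omega_j)(r-s).
$$

Define $g_j=\theta_1^*\cdots\theta_{j-1}^*\theta_{j+1}\cdots\theta_n=\sum_kg_{jk}(\xi)s^k$. Telescoping the numerator of (1) gives

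$$
\xi\sum_{i,k}K_{ik}(-\xi^2)r^is^k=\sum_{j=1}^n(\xi-2\omega_j)\,g_j^*(r)g_j(s). \tag{4}
$$

If $|\xi|>2\omega_1$, no $\theta_j^*$ shares a zero with any $\theta_i$, and so the $g_j$ are linearly independent. Indeed, in a nontrivial linear relation take the first index $j$ with a nonzero coefficient. Dividing by $\theta_1^*\cdots\theta_{j-1}^*$ and evaluating at the zero of $\theta_j^*$ gives a contradiction. The first assertion now follows from (4).

Extend $Q$ as a Hermitian form to the complexification of $\mathcal H_\ell$, and put $\hat\eta_j=\sum_kg_{jk}\hat y_k$. Since $\deg g_{jk}\le n-1-k$, we have $\eta_j\in H_0^1(0,\ell)$. The map $y\mapsto(\eta_j)$ is injective, because $\hat y$ is entire. By (4),

$$
Q(y)=\sum_{j=1}^n\int_0^\ell\Big(\big|(e^{-\mathrm i\omega_jt}\eta_j)'\big|^2-\omega_j^2|\eta_j|^2\Big)dt.
$$

The $j$th term is positive definite on a subspace of $H_0^1(0,\ell)$ of codimension $\lfloor\ell|\omega_j|/\pi\rfloor$. This proves the bound. ∎

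We next express $Q$ in terms of matrices. For a real, compactly supported $n\times n$ matrix function $Y$, put $\nabla Y=Y'-[C,Y]$. We call $Y$ *admissible* if $\nabla Y$ is lower triangular, that is, if

$$
Y_{ij}'=Y_{i+1,j}-Y_{i,j-1}+p_jY_{i,n-1},\qquad i<j. \tag{5}
$$

The *vector* of $Y$ is defined by

$$
y_k=\sum_{i=0}^k\binom ki\Big(-\frac D2\Big)^{k-i}Y_{i,n-1},\qquad 0\le k<n. \tag{6}
$$

Strictly lower triangular functions are admissible. The vector vanishes exactly when the last column of $Y$ vanishes. By (5) and descending induction on the columns, an admissible $Y$ therefore has vector zero if and only if it is strictly lower triangular.

**Lemma 4.**

(i) *Every smooth, compactly supported $y$ is the vector of a smooth admissible $Y$ supported in the support of $y$. The entries of $Y$ on and above the diagonal depend continuously, in $H^1$, on $y\in\mathcal H$.*

(ii) *If $Y$ is smooth and admissible with vector $y$, then $Q(y)=\int\operatorname{tr}(Y'\,\nabla Y)\,dt$.*

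*Proof.* (i) Let $\phi(s)=(1,s,\dots,s^{n-1})^T$, and let $\psi(s)$ have entries $\psi_j(s)=\sum_{i>j}p_is^{i-j-1}$. With $e_j$ the unit vectors,

$$
C\phi(s)=s\phi(s)-p(s)e_{n-1},\qquad\psi(s)^TC=s\psi(s)^T-p(s)e_0^T,
$$

$$
\psi(r)^T\phi(s)=\frac{p(r)-p(s)}{r-s}.
$$

Put $M(s,\zeta)=\phi(s_+)\psi(s_-)^T$. Then

$$
N(s,\zeta):=\zeta M-[C,M]=p(s_+)e_{n-1}\psi(s_-)^T-p(s_-)\phi(s_+)e_0^T
$$

is lower triangular. Let $M_k(\zeta)$ and $N_k(\zeta)$ be the coefficients of $s^k$ in $M$ and $N$, and set

$$
Y=\sum_{k<n}M_k(D)y_k.
$$

Then $\nabla Y=\sum_{k<n}N_k(D)y_k$, so $Y$ is admissible. The last column of $M$ is $\phi(s_+)$, so the vector of $Y$ is $y$. The entries of $M$ on and above the diagonal have total degree at most $n-1$ in $(s,\zeta)$, which gives the continuity.

(ii) The bilinear form $\int\operatorname{tr}(X'\nabla Y)$ is symmetric, by integration by parts. It vanishes when $X$ is strictly lower triangular and $Y$ is admissible. It therefore suffices to consider the function $Y$ constructed in (i). We have

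$$
\operatorname{tr}\big(M(r,-\zeta)N(s,\zeta)\big)=p(s_+)\frac{p(r_-)-p(s_-)}{r-s}-p(s_-)\frac{p(r_+)-p(s_+)}{r-s},
$$

and the right-hand side is $\zeta$ times (1). Integration by parts now gives

$$
\int\operatorname{tr}(Y'\nabla Y)=\sum_{i,j}\int y_i'\,\operatorname{tr}\big(M_i(-D)N_j(D)\big)y_j=Q(y).\qquad∎
$$

The next result is the main step. Below the critical length, the pivots turn $Q$ into a sum of squares.

**Proposition 5.** *Let $Y$ be smooth, admissible and supported in $(0,\ell_p)$, with vector $y$. Let $V$ be the upper triangular part of $G^{-1}YG$, including the diagonal, and put $z_k=V_{kk}$. Then*

$$
V'=[V,A]+\operatorname{diag}(z_0',\dots,z_{n-1}') \tag{7}
$$

*and*

$$
Q(y)=\int\Big(\sum_{k=0}^{n-1}z_k'^2+\sum_{k=1}^{n-1}b_k(z_k-z_{k-1})^2\Big)dt. \tag{8}
$$

*Proof.* Since $G$ is lower triangular, $Y-GVG^{-1}$ is strictly lower triangular. So we may assume that $Y=GVG^{-1}$. By (3),

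$$
R:=G^{-1}(\nabla Y)G=V'-[V,A],\qquad G^{-1}Y'G=R+[L,V].
$$

The first expression for $R$ is lower triangular and the second is upper triangular. Hence $R$ is diagonal. As $[V,A]$ has zero diagonal, we obtain (7).

Put $v_k=V_{k-1,k}$ for $0<k<n$, and $v_0=v_n=0$. The diagonal entries of $[L,V]$ are those of $[S,V]$, namely $v_k-v_{k+1}$. Lemma 4 gives

$$
Q(y)=\int\operatorname{tr}\big(R^2+R[L,V]\big)=\int\Big(\sum_{k=0}^{n-1}z_k'^2+\sum_{k=1}^{n-1}v_k(z_k-z_{k-1})'\Big)dt.
$$

The superdiagonal of (7) reads $v_k'=-b_k(z_k-z_{k-1})$. Integrating the last sum by parts proves (8). ∎

In the other direction, zeros of Wronskians produce vectors on which $Q$ vanishes.

**Proposition 6.** *Let $E\subset U$ have dimension $k$, with $0<k<n$. Suppose that the Wronskian of a basis of $E$ has $Z$ zeros in $[0,\ell]$, counted with multiplicity. Then $Q$ vanishes on a subspace of $\mathcal H_\ell$ of dimension at least $Z-k(n-k)$.*

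*Proof.* Let $\mathcal N$ be the space of endomorphisms $T$ of $U$ with $TU\subset E$ and $TE=0$. It has dimension $k(n-k)$, and the product of any two of its elements is zero.

Let $t_1<t_2<\cdots$ be the zeros. At $t_i$, choose a basis $w_0,\dots,w_{n-1}$ of $U$ such that $w_a$ has a zero of exact order $a$, and $E$ is spanned by the $w_a$ with $a$ in some set $I$. The Wronskian vanishes there to order $\sum_{a\in I}a-k(k-1)/2$. This is the number of pairs $(a,b)$ with $a\in I$, $b\notin I$ and $b<a$.

For each such pair, take the map that sends $w_b$ to $w_a$ and annihilates the other basis elements. These rank one maps span a subspace $\mathcal N_i\subset\mathcal N$, whose elements raise the order of vanishing at $t_i$. Since $\sum_i\dim\mathcal N_i=Z$, the families $(T_i)$ with $T_i\in\mathcal N_i$ and $\sum_iT_i=0$ form a space of dimension at least $Z-k(n-k)$.

Given such a family, let $Y(t)$ be the matrix of $\sum_{t_i<t}T_i$ acting on jets at $t$. Then $Y$ is supported in $[0,\ell]$, and $\nabla Y=0$ between the nodes. Its jump $J_i$ at $t_i$ represents $T_i$, and so is strictly lower triangular. Thus

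$$
\nabla Y=\sum_iJ_i\delta_{t_i},
$$

and $Y$ is admissible in the sense of distributions. Its entries on and above the diagonal lie in $H^1$. Induction on $d$ in (5) shows that $Y_{ij}\in H^{d+1}$ whenever $j-i\ge d$. By (6), the vector $y$ belongs to $\mathcal H_\ell$.

If $y=0$, the first row of $Y$ vanishes. Then the image of each partial sum $T_1+\dots+T_i$ consists of functions that vanish on $(t_i,t_{i+1})$. By analyticity all $T_i$ are zero. So the linear map $(T_i)\mapsto y$ is injective.

Finally, let $\rho_\varepsilon$ be a standard mollifier and put $Y_\varepsilon=Y*\rho_\varepsilon$. Since $\nabla Y_\varepsilon$ is strictly lower triangular, Lemma 4 gives

$$
Q(y*\rho_\varepsilon)=\sum_i\int\rho_\varepsilon(t-t_i)\operatorname{tr}\big(C\,[Y_\varepsilon(t),J_i]\big)\,dt.
$$

Both one-sided limits of $[Y(t),J_i]$ at $t_i$ vanish, because they represent commutators of elements of $\mathcal N$. Letting $\varepsilon\to0$ gives $Q(y)=0$. ∎

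We can now prove the criterion.

**Theorem 7.** *Let $p$ be a real monic polynomial of degree $n\ge2$, and let $\ell>0$.*

(i) *The kernel of $p(D)$ is an extended Chebyshev space on $[0,\ell]$ if and only if $Q$ is positive definite on $\mathcal H_\ell$.*

(ii) *We have $\ell\le\ell_p$ if and only if $Q\ge0$ on $\mathcal H_\ell$.*

*Proof.* Let $\ell<\ell_p$ and $y\in\mathcal H_\ell$. Translate $y$ so that its support lies in $(0,\ell_p)$. The matrix $V$ depends only on the entries of $Y$ on and above the diagonal. Hence (7) and (8) extend to $y$ by mollification and Lemma 4(i), and $Q(y)\ge0$.

If $Q(y)=0$, every $z_k$ is constant, and so is zero. Then (7) is a homogeneous linear equation for the compactly supported function $V$. Thus $V=0$ and $y=0$. This proves positive definiteness for $\ell<\ell_p$. By density, $Q\ge0$ also on $\mathcal H_{\ell_p}$ when $\ell_p$ is finite.

Suppose that $\ell_p$ is finite, and choose $k$ with $\tau_k(\ell_p)=0$. The Wronskian of $f,\dots,f^{(k-1)}$ has at least $k(n-k)+1$ zeros in $[0,\ell_p]$. Proposition 6 gives a nonzero $y\in\mathcal H_{\ell_p}$ with $Q(y)=0$. Together with Proposition 1(iii), this completes (i).

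Now let $\ell>\ell_p$, and suppose that $Q\ge0$ on $\mathcal H_\ell$. Translate this last $y$ so that its support lies in $(0,\ell)$. By the Cauchy–Schwarz inequality, $y$ is $Q$-orthogonal to $\mathcal H_\ell$. Therefore $D^2K(D^2)y=0$ on $(0,\ell)$, and hence on $\mathbb R$. By Lemma 3, $\hat y$ vanishes for $|\xi|>2\omega_1$. Since $\hat y$ is entire, $y=0$, a contradiction. ∎

Beyond the critical length, the form still controls the oscillation of $U$.

**Theorem 8.** *Let $p$ be as in Theorem 7, and let $0<k<n$. On any closed interval of length $\ell$, the Wronskian of $k$ linearly independent real solutions of $p(D)u=0$ has at most*

$$
k(n-k)+\nu_p(\ell)\ \le\ k(n-k)+\sum_{j=1}^n\big\lfloor\ell|\omega_j|/\pi\big\rfloor
$$

*zeros, counted with multiplicity. Moreover, $\nu_p(\ell)=0$ exactly when $\ell<\ell_p$.*

*Proof.* Combine Proposition 6, Lemma 3 and Theorem 7(i). ∎

For $\ell<\ell_p$ this is the constant coefficient case of Conjecture 1.2 of [17], where the case $k=2$ is proved for variable coefficients. We do not claim that the bound is sharp on longer intervals.

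## 4 Hyperbolic-trigonometric spaces and Bessel zeros

The example in the introduction shows that the usual energy can miss the critical length. The next theorem gives a family in which it does not. Let $j_{\nu,1}$ be the first positive zero of the Bessel function $J_\nu$.

**Theorem 9.** *Let $m\ge2$, $\omega>0$, $a_1,\dots,a_{m-1}\ge0$, and*

$$
p(s)=(s^2+\omega^2)\prod_{j=1}^{m-1}(s^2-a_j^2),\qquad\Pi(\xi)=\prod_{j=1}^{m-1}(\xi^2+a_j^2).
$$

(i) *The critical length is the first positive zero of $\tau_m$. It is also the least $\ell$ such that*

$$
\Lambda(\ell):=\min_{0\ne u\in H_0^m(0,\ell)}\frac{\int\xi^2\,\Pi(\xi)|\hat u|^2\,d\xi}{\int\Pi(\xi)|\hat u|^2\,d\xi}\le\omega^2.
$$

(ii) *It is strictly decreasing in each $a_j$.*

(iii) *We have $\ell_p\le2j_{m-3/2,1}/\omega$, with equality exactly when all $a_j$ vanish.*

*Proof.* (i) Since $p$ is even, (1) is invariant under $(r,s)\mapsto(-r,-s)$. Thus $K_{ij}=0$ for odd $i+j$, and

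$$
Q(y)=Q(y^{\rm ev})+Q(y^{\rm od}),
$$

where $y^{\rm ev}$ and $y^{\rm od}$ retain the components of even and odd index, respectively.

We claim that $Q(y^{\rm od})>0$ whenever $y^{\rm od}$ is nonzero and compactly supported. For real $\xi\ne0$, write

$$
p(s+\mathrm i\xi/2)=F_0(s^2)+\mathrm isF_1(s^2)
$$

with real polynomials $F_0,F_1$. For $\zeta=\mathrm i\xi$, the part of (1) that is odd in both $r$ and $s$ equals

$$
\frac{2rs}{\xi}\,\frac{F_0(r^2)F_1(s^2)-F_0(s^2)F_1(r^2)}{r^2-s^2}.
$$

The odd block of $K(-\xi^2)$ is therefore a nonzero multiple of the Bezoutian of $F_0$ and $F_1$. It is singular only if these polynomials have a common zero. In that case $\lambda_i+\lambda_j=\mathrm i\xi$ for some $i\ne j$, which is impossible if all the parameters $a_1,\dots,a_{m-1}$ are positive.

For positive parameters the odd block is thus nonsingular for all $\xi\ne0$. By Lemma 3 and continuity, it is positive definite there. Passing to the limit, it is positive semidefinite for all nonnegative parameters, and it remains positive definite for $|\xi|>2\omega$. The claim follows, since the Fourier transform of $y^{\rm od}$ is entire.

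Choose $k$ with $\tau_k(\ell_p)=0$, and apply the construction of Proposition 6 to $E=\operatorname{span}(f,\dots,f^{(k-1)})$. The space attached to the node $0$ is all of $\mathcal N$. The space attached to $\ell_p$ contains a rank one map $T$, with image spanned by some $u\ne0$. The family $(T,-T)$ gives a nonzero $y\in\mathcal H_{\ell_p}$ with $Q(y)=0$.

On $(0,\ell_p)$, the last column of $Y$ is $v\mathbf u$ for an analytic function $v\not\equiv0$. By (6),

$$
y_0=uv,\qquad y_1=\tfrac12(u'v-uv').
$$

Theorem 7 gives $Q(y^{\rm ev})\ge0$, so the claim forces $y_1=0$. Hence $v$ is a nonzero multiple of $u$. Since $y_0\in H_0^{2m}(0,\ell_p)$, the function $u$ has zeros of order at least $m$ at both endpoints. Thus $\tau_m(\ell_p)=0$.

This $u$ has Rayleigh quotient $\omega^2$. The minimum $\Lambda(\ell)$ is attained, is continuous in $\ell$, and is at least $\pi^2/\ell^2$. At the least $\ell$ with $\Lambda(\ell)\le\omega^2$, equality therefore holds. A minimizer then solves $p(D)u=0$ with zeros of order at least $m$ at both ends. This length must be $\ell_p$.

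(ii) Let $u$ be a minimizer at $\ell_p$, and put $d\mu=\prod_{i\ne j}(\xi^2+a_i^2)|\hat u|^2d\xi$. Then

$$
0=\int(\xi^2-\omega^2)(\xi^2+a_j^2)\,d\mu=\int(\xi^2-\omega^2)^2d\mu+(\omega^2+a_j^2)\int(\xi^2-\omega^2)\,d\mu.
$$

The last integral is therefore negative. Increasing $a_j$ makes the quotient of $u$ smaller than $\omega^2$, and (i) applies.

(iii) By (ii) and scaling, it remains to treat $a_1=\dots=a_{m-1}=0$ and $\omega=1$. Nonzero solutions $u$ with zeros of order at least $m$ at $\pm h$ correspond, through $g=u''+u$, to nonzero polynomials

$$
g(t)=(h^2-t^2)^{m-2}(\beta_0+\beta_1t),\qquad\int_{-h}^hg(t)e^{\mathrm it}dt=0,
$$

with real $\beta_0,\beta_1$. By Poisson's integral, the last condition says that $\beta_0J_{m-3/2}(h)=\beta_1J_{m-1/2}(h)=0$. The least possible $h$ is $j_{m-3/2,1}$. ∎

The value in the equality case is the theorem of [5] for cycloidal spaces of even dimension.

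## 5 Diagonal pivots and characteristic roots

We now apply the maximum principle to (2).

**Lemma 10.** *If $\ell_p<\infty$ and $\kappa=\pi/\ell_p$, then*

$$
b_k(t)\le\frac{k(n-k)\,\kappa^2}{\sin^2\kappa t},\qquad 0<t<\ell_p.
$$

*Proof.* Fix $[a,c]\subset(0,\ell_p)$, and put $\sigma=\pi/(c-a)$ and $\gamma(t)=\sigma^2/\sin^2\sigma(t-a)$. By (2) and direct differentiation,

$$
(\log b_k)''=2b_k-b_{k-1}-b_{k+1},\qquad(\log\gamma)''=2\gamma.
$$

For $0<k<n$, the quotients $b_k/(k(n-k)\gamma)$ tend to zero at $a$ and $c$. Their joint maximum $\mu$ is therefore attained at some $k$ and some interior point. The second difference of $k(n-k)$ is $-2$, so at that point

$$
0\ge2b_k-b_{k-1}-b_{k+1}-2\gamma\ge2\gamma(\mu-1).
$$

Hence $\mu\le1$. Let $a\to0$ and $c\to\ell_p$. ∎

Counting the zeros of $e^{t\operatorname{Re}\lambda_1}\sin\omega_1t$ gives $\ell_p\,\omega_1\le(n-1)\pi$. The following theorem extends this to all partial sums of the frequencies.

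**Theorem 11.** *Let $p$ be a real monic polynomial of degree $n$ with a nonreal root. Then*

$$
\ell_p\,(\omega_1+\dots+\omega_k)\le\pi k(n-k),\qquad 0<k<n.
$$

*Equality holds for some $k$ if and only if $\lambda_j=c+\mathrm i\kappa(n+1-2j)$ for some $c\in\mathbb R$ and $\kappa>0$. In that case it holds for every $k$.*

*Proof.* Put $\kappa=\pi/\ell_p$ and work at $t=\ell_p/2$. A diagonal similarity transforms $L$ into $\operatorname{diag}(\alpha_j)+\mathrm iJ$. Here $J$ is symmetric and tridiagonal, with zero diagonal and off-diagonal entries $\sqrt{b_j}$.

Let a superscript $[k]$ denote the additive compound, acting on the $k$th exterior power. By Lemma 2, $\lambda_1+\dots+\lambda_k$ is an eigenvalue of $\operatorname{diag}(\alpha_j)^{[k]}+\mathrm iJ^{[k]}$. Both compounds are real and symmetric. So $\omega_1+\dots+\omega_k$ is at most the largest eigenvalue of $J^{[k]}$.

The matrix $J^{[k]}$ is nonnegative and irreducible. Its nonzero entries are the numbers $\sqrt{b_j}$, and each of them occurs. By the Perron–Frobenius theorem, its largest eigenvalue is strictly increasing in each $b_j$.

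Lemma 10 gives $b_j\le\kappa^2j(n-j)$. When equality holds for all $j$, the matrix $J$ is $\kappa$ times the symmetric Sylvester–Kac matrix, with eigenvalues $\kappa(n+1-2j)$. The $k$ largest have sum $\kappa k(n-k)$. This proves the inequality.

If equality holds, every $b_j$ touches the bound of Lemma 10 at the midpoint. There $0=b_j'/b_j=\alpha_j-\alpha_{j-1}$. Thus $\operatorname{diag}(\alpha_j)$ is scalar, and the roots have the stated form.

Conversely, for these roots $f(t)=e^{ct}(\sin(\kappa t)/\kappa)^{n-1}$. Proposition 1(ii) then gives $\tau_k=c_ke^{kct}(\sin(\kappa t)/\kappa)^{k(n-k)}$, so $\ell_p=\pi/\kappa$. ∎

The pivots at a single point determine the operator, and their absolute values can be prescribed freely.

**Theorem 12.** *Fix $n\ge2$ and $\ell>0$. Let $\mathcal D_\ell$ be the set of real monic polynomials of degree $n$ with $\ell_p>\ell$. Then*

$$
p\longmapsto\big(d_0(\ell),\dots,d_{n-1}(\ell)\big)
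$$

*is a homeomorphism from $\mathcal D_\ell$ onto $(0,\infty)^n$.*

*Proof.* The functions $\tau_k(t)/t^{k(n-k)}$ are jointly continuous in $(p,t)$. Hence $\mathcal D_\ell$ is open and the map is continuous.

For $p,\tilde p\in\mathcal D_\ell$, put $v_k=\log(\tau_k/\tilde\tau_k)$. These functions are continuous on $[0,\ell]$ and vanish at $0$. Moreover, $v_0=0$ and $v_n$ is linear. By (2) and the mean value theorem,

$$
v_k''+\gamma_k(t)\,(v_{k+1}-2v_k+v_{k-1})=0,\qquad\gamma_k(t)>0,\quad0<k<n.
$$

For $\varepsilon>0$, the function $(k,t)\mapsto\pm v_k(t)+\varepsilon t^2$ therefore has no maximum with $0<k<n$ and $0<t<\ell$. Letting $\varepsilon\to0$ gives

$$
|v_k(t)|\le\max_i|v_i(\ell)|,\qquad0\le t\le\ell. \tag{9}
$$

If the pivots agree at $\ell$, then (9) gives $f=\tilde f$, and so $p=\tilde p$. By invariance of domain, the map is a homeomorphism onto an open set.

To see that this set is closed in $(0,\infty)^n$, take a sequence of polynomials whose images converge there. Apply (9) with $\tilde p=s^n$, which bounds the $v_k$ uniformly. Then the $b_k$, and hence the $v_k''$, are bounded on $[\ell/4,3\ell/4]$. It follows that the $v_k'(\ell/2)$ are bounded, and so are the matrices $L(\ell/2)$.

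By Lemma 2, a subsequence of the polynomials converges. The bounds on the $v_k$ keep the $\tau_k$ of the limit positive on $(0,\ell]$, so the limit belongs to $\mathcal D_\ell$. Connectedness of $(0,\infty)^n$ completes the proof. ∎

## 6 Examples

**Example 1.** For $p(s)=s^2+\omega^2$ with $\omega>0$, formula (1) gives

$$
Q(y)=\int\Big(\tfrac12y_0''^2-2\omega^2y_0'^2+2y_1'^2\Big)dt.
$$

Positivity is the buckling inequality for a clamped column. Its threshold is $\ell_p=\pi/\omega$.

**Example 2.** For $p(s)=s^3+as+c$, put $\sigma_j=a+j\zeta^2/4$. Then

$$
K(\zeta^2)=\begin{pmatrix}\sigma_1\sigma_3&-3c&\sigma_1\\-3c&-2(a+\zeta^2)&0\\\sigma_1&0&3\end{pmatrix}.
$$

After minimizing over $y_2$, Theorem 7 says that $\ell\le\ell_p$ exactly when

$$
\int_0^\ell\Big(\tfrac16\big(y_0'''^2-5ay_0''^2+4a^2y_0'^2\big)+2\big(y_1''^2-ay_1'^2\big)-6c\,y_0'y_1'\Big)dt\ge0
$$

for all $y_0\in H_0^3(0,\ell)$ and $y_1\in H_0^2(0,\ell)$.

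Take $a=0$ and $c=1$, with $y_0=t^3(\ell-t)^3$ and $y_1=\beta t^2(\ell-t)^2$. The integral equals

$$
\tfrac67\ell^7-\tfrac1{35}\beta\ell^9+\tfrac85\beta^2\ell^5.
$$

It is nonnegative for all $\beta$ exactly when $\ell^6\le6720$. Hence $\ell_p\le6720^{1/6}\approx4.344$ for the operator $D^3+1$. The true value is approximately $4.233$ [3].

**Example 3.** For $p(s)=s^n$, the functions $u_k$ of Lemma 2 are multiples of the Bernstein polynomials on $[0,t]$, and $b_k=k(n-k)/t^2$. If $n=2k+1$, then

$$
u_k(x)=\frac{x^k(1-x/t)^k}{k!}=\Big(-\frac2t\Big)^k\big(B_k^r(-tD/2)f\big)(x),
$$

where $B_k^r$ is the reverse Bessel polynomial of [8]. These polynomials therefore occur in the change of basis that gives the sum of squares (8).

## References

1. M. Adler, On a trace functional for formal pseudo-differential operators and the symplectic structure of the Korteweg–de Vries type equations, *Invent. Math.* 50 (1979), 219–248.
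2. C. V. Beccari, G. Casciola, M.-L. Mazure, Critical length: an alternative approach, arXiv:1904.09253.
3. A. Cabada, L. Saavedra, Disconjugacy characterization by means of spectral of $(k,n-k)$ problems, arXiv:1506.03043.
4. J. M. Carnicer, E. Mainar, J. M. Peña, Critical length for design purposes and extended Chebyshev spaces, *Constr. Approx.* 20 (2003), 55–71.
5. J. M. Carnicer, E. Mainar, J. M. Peña, Critical lengths of cycloidal spaces are zeros of Bessel functions, *Calcolo* 54 (2017), 1521–1531.
6. J. M. Carnicer, E. Mainar, J. M. Peña, Spherical Bessel functions and critical lengths, *RACSAM* 117 (2023).
7. W. A. Coppel, *Disconjugacy*, Lecture Notes in Mathematics 220, Springer, 1971.
8. J. Delgado, H. Orera, J. M. Peña, Accurate algorithms for Bessel matrices, arXiv:2501.10076.
9. V. G. Drinfeld, V. V. Sokolov, Lie algebras and equations of Korteweg–de Vries type, *J. Soviet Math.* 30 (1985), 1975–2036.
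10. M. I. Gekhtman, M. Z. Shapiro, Completeness of real Toda flows and totally positive matrices, *Math. Z.* 226 (1997), 51–66.
11. O. Kounchev, H. Render, On the critical length conjecture for spherical Bessel functions in CAGD, arXiv:2505.09964.
12. M. G. Krein, M. A. Naimark, The method of symmetric and Hermitian forms in the theory of the separation of the roots of algebraic equations, *Linear Multilinear Algebra* 10 (1981), 265–308.
13. B. A. Kupershmidt, G. Wilson, Modifying Lax equations and the second Hamiltonian structure, *Invent. Math.* 62 (1981), 403–436.
14. Q. Li, T. Mochizuki, Complete solutions of Toda equations and cyclic Higgs bundles over non-compact surfaces, arXiv:2010.05401.
15. N. O'Connell, Geometric RSK and the Toda lattice, *Illinois J. Math.* 57 (2013), 883–918.
16. K. Rietsch, Totally positive Toeplitz matrices and quantum cohomology of partial flag varieties, *J. Amer. Math. Soc.* 16 (2003), 363–392.
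17. N. Saldanha, B. Shapiro, M. Shapiro, Grassmann convexity and multiplicative Sturm theory, revisited, arXiv:1902.09741.
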